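# A UNIVERSAL LAW OF THE ITERATED LOGARITHM FOR L-STATISTICS GENERATED BY A NONNEGATIVE MEASURE

Claude

*Autonomous unpublished manuscript*

*Every linear combination of order statistics whose weights are generated by a fixed nonnegative measure obeys a law of the iterated logarithm. Its almost sure upper envelope is its own upper quantile of order $(\log n)^{-1+o(1)}$. The parent distribution is arbitrary, and no smoothness or growth condition is placed on the measure. The proof rests on (1) an adapted deformation of the central order statistics which barely changes their law, and (2) a maximal inequality which is uniform in the weights and the parent.*

## 1. Introduction

Wellner [17] obtained a law of the iterated logarithm for linear combinations of order statistics under growth and continuity conditions which make the statistic asymptotically linear. His examples show that log-log laws persist where these conditions fail. We prove that, when the weights come from one nonnegative measure, such a law always holds, and always with the same constant (Theorem 4).

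Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary df $F$, and let $X_{n1}\le\dots\le X_{nn}$ be the order statistics of the first $n$. Let $g$ be nondecreasing, and let $\Psi$ be a nonnegative measure on $(0,1)$ which is finite on compact sets. Consider

$$T_n=\sum_{i=1}^n c_{ni}\,g(X_{ni}),\qquad c_{ni}=\Psi\big[\tfrac{i-1}{n},\tfrac in\big)\quad(1<i<n),\tag{1}$$

where $c_{n1},c_{nn}\ge0$ are arbitrary. Write $G_n$ for the df of $T_n$, and put $b_n=(2\log\log n)^{1/2}$ and

$$t_n(a)=G_n^{-1}\big(1-(\log n)^{-a}\big).\tag{2}$$

Theorem 4 states that, with probability one,

$$T_n\ge t_n(1)\ \text{ infinitely often},\qquad T_n\le t_n(a)\ \text{ eventually, for every }a>1 .$$

If the $G_n$ are continuous, the normal scores $\Phi^{-1}(G_n(T_n))/b_n$ have limit set $[-1,1]$ a.s. The statistic need have no moments and no limit law, and $\Psi$ and $F$ may both be singular. Finding the envelope of $T_n$ thus becomes a problem about one sample size at a time.

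The proof covers the more general statistics

$$T_n=\int_{I_n}h\big(u,X_{n,k_n(u)}\big)\,\Psi(du)+H_n,\tag{3}$$

under the following two assumptions, which are in force through Section 5. Here $\kappa\ge1$ is a fixed integer, and all sets and functions are Borel.

ASSUMPTION 1 (Monotonicity). The function $h(u,x)$ is nondecreasing in $x$, and is $\Psi$-integrable in $u$ on compact subsets of $(0,1)$ for each $x$. The term $H_n$ is a coordinatewise nondecreasing real function of the $\kappa$ smallest and $\kappa$ largest order statistics. It may depend on $n$ in any way.

ASSUMPTION 2 (Consistency). The set $I_n$ contains $[\kappa/n,1-\kappa/n]$ and has compact closure in $(0,1)$. The map $k_n:(0,1)\to\{1,\dots,n\}$ satisfies $|k_n(u)-nu|\le\kappa$.

For (1) take $h(u,x)=g(x)$, $k_n(u)=[nu]+1$, $I_n=[1/n,1-1/n)$ and $\kappa=2$.

REMARK 1. As a function of $-X_1,\dots,-X_n$, the statistic $-T_n$ is again of the form (3), with $\kappa+1$ in place of $\kappa$. Every result on upper tails therefore holds for lower tails as well. Also, by composing $h$ and $H_n$ with $x\mapsto F^{-1}(1-e^{-x})$, we may suppose that the $X_i$ are standard exponential. We do so in Sections 2–4, and put $\xi_i=1-e^{-X_i}$.

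Earlier log-log laws for L-statistics proceed by approximation with a sum of independent terms. This is so for Ghosh [4] and for [17]. It is also so for the necessary and sufficient conditions found for Lipschitz scores by Li, Rao and Tomkins [9] and, without a variance, by Li, Liu and Rosalsky [8]. Extreme and intermediate order statistics have separate laws, due to Kiefer [6] and Robbins and Siegmund [16]. For sums there are very general laws by Klass [7], Mason [11], and Einmahl and Li [3]. Criteria for sums in terms of tail probabilities go back to Petrov [14] and Martikainen and Petrov [10].

The results for sums use independent increments, which (1) lacks. Nor is a compactness argument like that of [17] available. The standardized quantile process has about $\log n$ nearly independent scales, and all of them may contribute to $T_n$ (Example 3).

Section 2 gives local bounds for the quantile process. Section 3 contains the main step. After centering, the fluctuations of the central part of $T_n$ over a whole range of sample sizes are dominated by the effect of one small deformation of the sample. This is akin to the noise stability of weighted majorities [1], [13], although we need it for rare events and use a different argument. Section 4 treats the extremes and proves the maximal inequality, and Section 5 deduces the almost sure results.

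Signed weights, which [17] permits, are not covered. Examples 4 and 5 show that the theorem fails for signed weights, and also for arbitrary nonnegative arrays $c_{ni}$.

## 2. Local bounds for the quantile process

Fix a large integer $N$. Put $L=\lceil\log\log N\rceil$ and

$$w=L^{-1},\quad \ell=L^{-4},\quad s=L^{-40},\quad R=L^{70},\quad K=L^{300},\quad\delta=L^{-301}.\tag{4}$$

We study the sample sizes in the window $W=\{n:(1-\delta)N\le n\le N\}$.

The constants $C,c>0$, those implied by $O$ and $\asymp$, and the meaning of "large" depend only on $\kappa$. A quantity is *negligible* if it is $O(e^{-AL})$ for every $A$, with a constant depending only on $\kappa$ and $A$. An event is negligible if its probability is. A union of $e^{O(L)}$ uniformly negligible events is negligible.

Let $u_k=1/(1+e^{-k\ell})$ and $U_k=[u_k,u_{k+1})$. Let $\bar k$ be the largest integer with $Nu_{-\bar k}\ge K$. The *blocks* are the $U_k$ with $-\bar k\le k<\bar k$, and there are at most $2L^4e^L$ of them. Let $U$ be their union, and let $U^+=U\cup U_{-\bar k-1}\cup U_{-\bar k-2}$. Define

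$$r(u)=Nu(1-u),\qquad m(u)=-\log(1-u),\qquad \sigma(u)=u\,r(u)^{-1/2},$$

$$Z_n(u)=\frac{X_{n,k_n(u)}-m(u)}{\sigma(u)}.$$

Write $r_k=r(u_k)$ and $J_k=\{t:|\log(t/(1-t))-k\ell|\le1\}$. Note that $r\ge K/2$ on $U^+$.

LEMMA 1. *For $n\in W$ and $u\in U^+$, the density of $Z_n(u)$ is $\asymp e^{-z^2/2}$ on $|z|\le2L$.*

PROOF. Let $i=k_n(u)$, $x=m(u)+\sigma(u)z$ and $t=1-e^{-x}$. The log density is the concave function
$$\psi(z)=\text{const}+(i-1)\log t-(n-i+1)x .$$
We have $\psi'(0)=(i-1-nu)\,r(u)^{-1/2}=O(K^{-1/2})$. For $|z|\le2L$,
$$\psi''(z)=-\sigma(u)^2(i-1)(1-t)t^{-2}=-1+O(\delta+LK^{-1/2}).$$
Hence $\psi(z)=\psi(0)-z^2/2+O(1)$ on this range. Since $\psi'(-1)\ge\frac12$ and $\psi'(1)\le-\frac12$, concavity gives $1=\int e^\psi\asymp e^{\psi(0)}$. ∎

Choose $W_0\subset W$ with at most $e^{6L}$ points, containing both ends of $W$, and with gaps at most $Ne^{-6L}$. For $n\in W$ let $\hat n$ be the largest point of $W_0$ not exceeding $n$. Put $\eta_k=Lr_k^{-1/6}+e^{-2L}$. Summing over the blocks, $\sum r_k^{-1/6}=O(K^{-1/6}/\ell)$. Therefore $\eta_k\le s$ and $\sum_k\eta_k\le1$.

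LEMMA 2. *There is an event $\Omega_0$ with negligible complement on which, for all $n\in W$, all blocks $U_k$ and all $u\in U_k$,*

$$\sup\nolimits_{U^+}|Z_n|\le L,\tag{5}$$
$$|Z_n(u)-Z_N(u_{k-2})|\le w,\tag{6}$$
$$|Z_n(u)-Z_N(u)|\le s/L,\tag{7}$$
$$|Z_n(u)-Z_{\hat n}(u)|\le\eta_k.\tag{8}$$

PROOF. Let $\nu_n(t)=\sum_{i\le n}(1\{\xi_i\le t\}-t)$. For an interval $J\subset[0,1]$, an integer $D$ and $x\ge1$,

$$P\Big(\max_{n\le D}\sup_{t,t'\in J}|\nu_n(t)-\nu_n(t')|>C\big((D|J|x)^{1/2}+x\big)\Big)\le Ce^{-x}.\tag{9}$$

This is the maximal form of Bernstein's inequality. To obtain it, reduce to $J=[0,p]$ with $p\le\frac12$. Then $\nu_n(t)/(1-t)$ is a martingale in each of $n$ and $t$. Two applications of Doob's $L^2$ inequality bound the exponential moments of its maximum by 16 times those at $(D,p)$.

Each $J_k$ lies in an interval of length $O(r_k/N)$ with an endpoint at $0$ or $1$, where $\nu_n$ vanishes. Apply (9) with $x=L^{3/2}$. Outside a negligible event, for all $n\in W$ and $-\bar k-2\le k<\bar k$:

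- $|\nu_n|=O(L^{3/4}r_k^{1/2})$ on $J_k$;
- the oscillation of $\nu_n$ over $[u_{k-2},u_{k+1}]$ is $O(L^{3/4}(\ell r_k)^{1/2})$;
- $|\nu_n-\nu_N|=O(L^{3/4}(\delta r_k)^{1/2}+L^{3/2})$ on $J_k$;
- $|\nu_n-\nu_{\hat n}|=O(L^{3/4}e^{-3L}r_k^{1/2}+L^{3/2})$ on $J_k$.

Next cover $J_k$ by at most $r_k$ half-overlapping intervals of length $2Lr_k^{1/2}/N$, and use (9) with $x=r_k^{1/10}$. Outside a negligible event, $|\nu_n(t)-\nu_n(t')|\le r_k^{1/3}$ whenever $t,t'\in J_k$ and $|t-t'|\le Lr_k^{1/2}/N$.

Let $u\in U_k$ and $t=1-\exp(-X_{n,k_n(u)})$. The first of the listed bounds gives $|t-u|\le Lr_k^{1/2}/N$. Since $k_n(u)=nt+\nu_n(t)$ a.s., it follows that $n(t-u)=-\nu_n(u)+O(r_k^{1/3})$. Expanding $m(t)-m(u)$ gives

$$Z_n(u)=-\frac Nn\,\frac{\nu_n(u)}{r(u)^{1/2}}+O(r_k^{-1/6}).\tag{10}$$

By (10) and the four listed bounds, the left sides of (5)–(8) are respectively $O(L^{3/4})$, $O(L^{-5/4})$, $O(L^{-50})$ and $O(r_k^{-1/6}+Le^{-3L})$. ∎

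A *cell* is a pair $(k,j)$, where $U_k$ is a block and $j$ is an integer with $-L^2\le j<L^2$. Call a random variable *local at $k$* if it is a function of the projections of $\xi_1,\dots,\xi_N$ onto the interval $J_k$. Projection commutes with ordering. Hence any function of the variables $Z_n(u)$, $n\in W$, $u\in[u_{k-2},u_{k+1})$, truncated at $\pm2L$, is local at $k$.

LEMMA 3. *For each cell let $Y_{kj}$ be local at $k$, with $|Y_{kj}|\le1$. Suppose that $\sum EY_{kj}^2\le v$, where $v\ge1$. Then the event*
$$\Big|\sum(Y_{kj}-EY_{kj})\Big|>L^{13}v^{1/2}$$
*is negligible.*

PROOF. For $0<a<b<1$, the maximal correlation between the vectors $(\xi_i\wedge a)_{i\le N}$ and $(\xi_i\vee b)_{i\le N}$ is at most

$$\Big(\frac{a}{1-a}\cdot\frac{1-b}{b}\Big)^{1/2}.\tag{11}$$

For one observation, subtract constants so that the two functions $f_1,f_2$ vanish on $[a,1]$ and $[0,b]$ respectively. Their covariance is then $-Ef_1Ef_2$. By Cauchy–Schwarz, $(Ef_1)^2\le a(1-a)^{-1}\operatorname{Var}f_1$, and similarly for $f_2$. The general case follows from Witsenhausen's theorem [18]: the maximal correlation of a family of independent pairs is the largest of the individual maximal correlations.

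Divide the cells into $2L^{10}$ classes according to $j$ and the residue of $k$ modulo $L^8$. Within a class, (11) bounds the maximal correlation between one variable and all later ones by $e^{1-L^4/2}$.

Let $p=2L^2$, and expand the $p$th moment of a centered class sum into at most $e^{2Lp}$ monomials. The mean of each differs from its value under independence by at most $p2^pe^{1-L^4/2}$. The total error is therefore at most 1. For independent summands, Bernstein's inequality bounds the $p$th norm by $C((pv)^{1/2}+p)$. So each centered class sum has $p$th norm $O(L^2v^{1/2})$, and the full sum has $p$th norm $O(L^{12}v^{1/2})$. By Markov's inequality the event has probability at most $(C/L)^p$. ∎

## 3. A comparison theorem for the central order statistics

Write $X=(X_1,\dots,X_N)$. Let $V=(V_1,\dots,V_N)$ be its increasing rearrangement, a point of the cone $\mathcal C=\{0<v_1\le\dots\le v_N\}$. Vectors are ordered coordinatewise. The central part of $T_n$ is

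$$S_n(X)=\int_U h\big(u,X_{n,k_n(u)}\big)\,\Psi(du).$$

THEOREM 1. *For large $N$ there are constants $d_n$, a nondecreasing function $Y$ on $\mathcal C$, a map $X\mapsto X^*\ge X$, and an event $\Omega_1$ with negligible complement, with the following properties. For every Borel set $\mathcal A$,*

$$P(\Omega_1\cap\{X^*\in\mathcal A\})\le3P(X\in\mathcal A).\tag{12}$$

*On $\Omega_1$,*

$$S_n(X)-d_n\le Y(V)\le S_n(X^*)-d_n\qquad\text{for all }n\in W.\tag{13}$$

PROOF. *Step 1: Decomposition into cells.* Let $[z]_j$ be the point of $[jw,(j+1)w]$ nearest to $z$. For a function $\zeta$ on $U$ define

$$f_{kj}(\zeta)=\int_{U_k}\Big\{h\big(u,m(u)+\sigma(u)[\zeta(u)]_j\big)-h\big(u,m(u)+\sigma(u)jw\big)\Big\}\,\Psi(du).$$

This is nondecreasing in $\zeta$, with values between $0$ and $M_{kj}=f_{kj}(+\infty)<\infty$. A constant common to all $S_n$ can be absorbed in $Y$, so we may assume that $\int_Uh(u,m(u)-L\sigma(u))\Psi(du)=0$. Then

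$$S_n(X)\ge\sum f_{kj}(Z_n)\quad\text{if }Z_n\ge-L\text{ on }U,\tag{14}$$

with equality if $|Z_n|\le L$ on $U$.

Put $\varphi_j=e^{-(jw)^2/2}$. For constants $-w\le a\le a'\le w$ and $n\in W$,

$$E\big[f_{kj}(Z_n+a')-f_{kj}(Z_n+a)\big]\asymp(a'-a)M_{kj}\varphi_j.\tag{15}$$

To see this, fix $u$ and let $\chi(z)$ be the integrand of $f_{kj}$ when $\zeta(u)=z$. The nonnegative function $\chi(z+a')-\chi(z+a)$ has Lebesgue integral $(a'-a)\chi(+\infty)$. It vanishes unless $|z-jw|\le2w$, and there the density of $Z_n(u)$ is $\asymp\varphi_j$ by Lemma 1. Integrating over $u$ gives (15).

We now separate large cells from small ones, much as one separates the coefficients of a Rademacher sum [12]. If $\sum\varphi_j1\{M_{kj}>0\}\le R$, put $\lambda=0$ and $\theta_{kj}=1\{M_{kj}>0\}$. Otherwise put $\theta_{kj}=\min(1,M_{kj}/\lambda)$, and choose $\lambda>0$ by continuity so that $\sum\theta_{kj}^2\varphi_j=R$. In both cases

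$$\sum\theta_{kj}^2\varphi_j\le R,\quad\text{with equality if }\lambda>0.\tag{16}$$

Let $f'_{kj}=(\theta_{kj}/M_{kj})f_{kj}$, with $f'_{kj}=0$ if $M_{kj}=0$. Write $f_{kj}=\lambda f'_{kj}+f''_{kj}$. Then $0\le f'_{kj}\le\theta_{kj}$. The remainder $f''_{kj}$ is nondecreasing and vanishes unless $\theta_{kj}=1$.

*Step 2: Shifting each cell.* For $0\le t\le1$ put

$$\tilde S_n(t)=\sum f_{kj}(Z_n+ts\theta_{kj}),\qquad B_n(t)=\sum f'_{kj}(Z_n+ts\theta_{kj}),\qquad\beta_n=EB_n(0).$$

Define $d_n=\lambda\beta_{\hat n}$ and $Y=\tilde S_N(1/L)-d_N$. Then $Y$ is a nondecreasing function of $V$. We claim that, outside a negligible event,

$$\tilde S_n(0)-d_n\le Y\le\tilde S_n(1)-d_n\qquad(n\in W).\tag{17}$$

On $\Omega_0$, (7) gives $Z_n\le Z_N+s/L\le Z_n+s$. So the contributions of the $f''_{kj}$ to the three members of (17) are correctly ordered. This proves the claim if $\lambda=0$.

Suppose that $\lambda>0$. For $n\in W_0$ put
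$$B_n^+=\sum f'_{kj}(Z_n+\eta_k),\qquad B_n^-=\sum f'_{kj}(Z_n+s\theta_{kj}-\eta_k).$$
By (8), on $\Omega_0$ we have $B_n(0)\le B^+_{\hat n}$ and $B_n(1)\ge B^-_{\hat n}$ for every $n\in W$. Now $sR=L^{30}$ and $\sum_{k,j}\eta_k\varphi_j=O(L)$. So (15) and (16) give

$$EB_n^+-\beta_n=O(L),\qquad EB_N(1/L)-\beta_N\asymp L^{29},\qquad EB_n^--\beta_n\ge cL^{30}.$$

Each of the differences $B_n^\pm-B_N(1/L)$ is a sum of local terms
$$Y_{kj}=f'_{kj}(Z_n+a)-f'_{kj}(Z_N+a'),$$
where the constants $a,a'\in[-s,s]$ depend on the cell. We always have $|Y_{kj}|\le\theta_{kj}$. On $\Omega_0$ we also have $|Y_{kj}|\le f'_{kj}(Z_N+2s)-f'_{kj}(Z_N-2s)$. Hence, by (15),
$$EY_{kj}^2\le\theta_{kj}E|Y_{kj}|\le Cs\theta_{kj}^2\varphi_j+P(\Omega_0^c),$$
and so $\sum EY_{kj}^2\le CL^{30}$.

By Lemma 3, outside a negligible event, all these differences for $n\in W_0$ lie within $O(L^{28})$ of their means. Comparing with the three expectations above, we obtain
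$$B_n^+-\beta_n\le B_N(1/L)-\beta_N\le B_n^--\beta_n\qquad(n\in W_0).$$
Multiplying by $\lambda$ completes the proof of (17).

*Step 3: Realizing the shifts by one map.* By (6), the position of the path two blocks earlier tells us which cells of block $k$ it can meet. Put
$$\Theta_k=\max\{\theta_{kj}:|jw-Z_N(u_{k-2})|\le3w\},$$
with $\max\emptyset=0$. Let $\rho_k=k_N(u_k)$, so that $\rho_{k-1}-\rho_{k-2}\asymp\ell r_k$. With $C_0$ a large constant, define for each block
$$\varepsilon_i=C_0\,s\,\Theta_k\,\ell^{-1}r_k^{-1/2}\qquad(\rho_{k-2}<i\le\rho_{k-1}),$$
and put $\varepsilon_i=0$ for all other $i$. Each $\varepsilon_i$ is a function of $V_1,\dots,V_{i-1}$ taking finitely many values.

With $V_0=V_0^*=0$, define
$$V_i^*-V_{i-1}^*=(1+\varepsilon_i)(V_i-V_{i-1}).$$
Let $X^*$ have order statistics $V^*$ and the same ranks as $X$. Let $Z_n^*$ be $Z_n$ computed from $X^*$.

Work on $\Omega_0$, and let $u\in U_k$. The increments of $m$ over $U_{k-2}$ and over $U_{k-1}$ are $\asymp\ell r_k^{1/2}\sigma(u)$, which is much larger than $L\sigma(u)$. Thus (5) gives
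$$V_{\rho_{k-1}}-V_{\rho_{k-2}}\ge c\,\ell r_k^{1/2}\sigma(u),\qquad X_{n,k_n(u)}>V_{\rho_{k-1}}.$$
For $C_0$ large it follows that $Z_n^*(u)\ge Z_n(u)+s\Theta_k$. Consequently, for every cell,

$$f_{kj}(Z_n^*)\ge f_{kj}(Z_n+s\theta_{kj}).\tag{18}$$

Indeed, if $|jw-Z_N(u_{k-2})|\le3w$, then $\Theta_k\ge\theta_{kj}$. If not, (6) shows that $[Z_n(u),Z_n(u)+s]$ misses $[jw,(j+1)w]$ for all $u\in U_k$, so the right side of (18) equals $f_{kj}(Z_n)$.

By (14) and (18), on $\Omega_0$ we have $S_n(X)=\tilde S_n(0)$ and $S_n(X^*)\ge\tilde S_n(1)$. Thus (17) implies (13).

*Step 4: The cost of the map.* We have
$$\sum_i\varepsilon_i^2\le Cs^2\ell^{-1}\sum_{k,j}\theta_{kj}^2\,1\{|jw-Z_N(u_{k-2})|\le3w\}.$$
The last sum has local terms in $[0,1]$. Its mean is $O(wR)$ by Lemma 1 and (16). By Lemma 3 with $v=R$, it is at most $R$ outside a negligible event. In that case $\sum\varepsilon_i^2\le CL^{-6}\le L^{-4}$.

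The normalized spacings $y_i=(N-i+1)(V_i-V_{i-1})$ are i.i.d. standard exponential, and independent of the ranks. The triangular map $y_i\mapsto(1+\varepsilon_i)y_i$ is a bijection of $(0,\infty)^N$, and it is linear on each of finitely many Borel sets. Changing variables gives the Girsanov-type identity
$$E\big[\Lambda\,1\{X^*\in\mathcal A\}\big]=P(X\in\mathcal A),\qquad\Lambda=\prod_i(1+\varepsilon_i)e^{-\varepsilon_iy_i}.$$

For $0\le x\le\frac12$ we have $Ee^{x(y_i-1)}\le e^{x^2}$, and $L^2\varepsilon_i\le\frac12$ always. Successive conditioning therefore yields
$$E\exp\Big(L^2\sum\varepsilon_i(y_i-1)-L^4\sum\varepsilon_i^2\Big)\le1.$$
Hence $\sum\varepsilon_i(y_i-1)\le\frac12$ outside a negligible event, and then
$$\log\Lambda\ge-\sum\varepsilon_i(y_i-1)-\tfrac12\sum\varepsilon_i^2\ge-1 .$$
Let $\Omega_1$ be the part of $\Omega_0$ on which (17) holds and $\Lambda\ge e^{-1}$. Then (12) follows. ∎

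## 4. A maximal inequality

Among the extreme order statistics a change of one rank is not a small perturbation. Such changes occur whenever $k_n(u)$ jumps, and we absorb them with a second map.

Put $q=\lceil L^{1/2}\rceil$ and $\kappa'=2\kappa+2$. Given $v\in\mathcal C$, form $v'\in\mathcal C$ by deleting the $\kappa'$ smallest coordinates and inserting $\kappa'$ extra copies of $v_{N-q}$. Then form $v^\circ$ by adding $1/N$ to every coordinate of $v'$, and a further $1$ to the last $3q$. Thus $v^\circ\ge v'\ge v$, and $v'_i=v_{i+\kappa'}$ for $i\le N-q-\kappa'$.

Let $\mathcal C_0$ be the set of $v\in\mathcal C$ such that
$$v_{3q}\le L^2/N,\qquad|v_i-\log N|\le L^2\ \ (i>N-3q),\qquad e^{-v_{N-q}}\ge L^{-q}/N.$$

LEMMA 4. *The event $V\notin\mathcal C_0$ is negligible. For every increasing Borel set $\mathcal A\subset\mathcal C$,*
$$P(V\in\mathcal C_0,\ V^\circ\in\mathcal A)\le L^{Cq}P(V\in\mathcal A).$$

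PROOF. By binomial tail bounds, the first two conditions defining $\mathcal C_0$ fail with probability $O(e^{-cL^2})$. The third fails only if $q+1$ of the $\xi_i$ fall in a given interval of length $L^{-q}/N$. This has probability at most $L^{-q(q+1)}\le L^{-L}$.

The density of $V$ is $N!\exp(-\sum v_i)$. So the preimage $\mathcal A'\subset\mathcal C$ of $\mathcal A$ under the translation $v'\mapsto v^\circ$ is an increasing set with $P(V\in\mathcal A')\le e^{1+3q}P(V\in\mathcal A)$.

Now pass to the coordinates $x_i=1-e^{-v_i}$, in which the density is $N!$. Let $\mathcal B$ be the set of ordered vectors $(x_{\kappa'+1},\dots,x_N)$ for which $x_{\kappa'+1}\le L^2/N$, $1-x_{N-q}\ge L^{-q}/N$ and $v'\in\mathcal A'$. Writing $|\mathcal B|$ for its volume,
$$P(V\in\mathcal C_0,\ V'\in\mathcal A')\le N!\,(L^2/N)^{\kappa'}|\mathcal B|.$$

Adjoin to a point of $\mathcal B$ any $\kappa'$ numbers in $(x_{N-q},1)$, and sort. The resulting vector dominates $v'$, so it lies in $\mathcal A'$. This operation is piecewise a permutation of coordinates. It is at most $(q+\kappa')^{\kappa'}$-to-one, since the adjoined numbers are among the $q+\kappa'$ largest. Hence
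$$P(V\in\mathcal A')\ge N!\,(L^{-q}/N)^{\kappa'}(q+\kappa')^{-\kappa'}|\mathcal B|.$$
Combining the three estimates proves the lemma. ∎

THEOREM 2. *Let Assumptions 1 and 2 hold, and let $A>0$. There is $C=C(\kappa,A)$ such that, for all $N\ge16$ and all $a_n\in(-\infty,\infty]$,*

$$P\big(T_n>a_n\text{ for some }N/2\le n\le N\big)\le L^{C\sqrt L}\max_{N/2\le n\le N}P(T_n>a_n)+C(\log N)^{-A},\tag{19}$$

*where $L=\lceil\log\log N\rceil$. Any of the events $T_n>a_n$ may be replaced, on both sides, by $T_n\ge a_n$.*

The factor $L^{C\sqrt L}$ is $(\log N)^{o(1)}$, and $C$ does not depend on $F$, $\Psi$, $h$ or $H_n$.

PROOF. The last assertion follows by lowering the relevant $a_n$ slightly and passing to the limit. By enlarging $C$ we may assume that $N$ is large. The range $[N/2,N]$ is covered by $O(L^{301})$ windows of the type $W$, and we may put $a_n=\infty$ outside this range. So it suffices to prove (19) for $n\in W$. Let $\alpha=\max_{n\in W}P(T_n>a_n)$.

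Let $\mathbf e_n$ be the vector of the $2K$ smallest and $2K$ largest of $X_1,\dots,X_n$. Let $\mathbf e(v)$ be the corresponding coordinates of $v\in\mathcal C$, so that $\mathbf e_N=\mathbf e(V)$. By Assumptions 1 and 2, $T_n=S_n+Q_n(\mathbf e_n)$ with $Q_n$ nondecreasing. Define the increasing sets
$$\mathcal A_n=\{v\in\mathcal C:\ Q_n(\mathbf e(v))+Y(v)+d_n>a_n\}.$$
Below, $\epsilon_N$ denotes various negligible quantities.

*Step 1: Each $\mathcal A_n$ is small.* Let $n_0=\min W$. Consider the event that all $4K$ observations making up $\mathbf e_N$ have indices at most $n_0$. It depends only on the ranks, so it is independent of $V$. Its probability is at least $1-4K\delta\ge\frac12$, and on it $\mathbf e_n=\mathbf e_N$ for all $n\in W$.

If in addition $\Omega_1$ occurs and $V\in\mathcal A_n$, then $T_n(X^*)>a_n$, by (13) and $X^*\ge X$. Hence (12) gives

$$P(V\in\mathcal A_n)\le6\alpha+\epsilon_N.\tag{20}$$

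*Step 2: A crossing tends to put $V$ in some $\mathcal A_n$.* Let $\tau$ be the first $n\in W$ with $T_n>a_n$, and put $\tau=\infty$ if there is none. Outside a negligible event, each of the intervals $[0,3K/N]$ and $[1-3K/N,1]$ contains at least $2K$ of $\xi_1,\dots,\xi_{n_0}$.

On $\{\tau<\infty\}$, given the observations up to time $\tau$, the probability that none of $\xi_{\tau+1},\dots,\xi_N$ falls in these intervals is at least $1-6K\delta\ge\frac12$. When both of these events occur, $\mathbf e_\tau=\mathbf e_N$. On $\Omega_1$, (13) then gives $V\in\mathcal A_\tau$. Therefore

$$P(\tau<\infty)\le2P\Big(V\in\bigcup_{n\in W}\mathcal A_n\Big)+\epsilon_N.\tag{21}$$

*Step 3: The union is not much larger than its members.* Let $U'=[2q/N,1-2q/N]\setminus U$. For $u\in U'$ put $i_n(u)=k_n(u)$ if $u<\frac12$, and $i_n(u)=k_n(u)+N-n$ if $u>\frac12$. Then
$$Q_n(\mathbf e(v))=Q_n'(v)+Q_n''(v),\qquad Q'_n(v)=\int_{U'}h(u,v_{i_n(u)})\,\Psi(du),$$
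where $Q_n''$ is a nondecreasing function of the first $3q$ and last $3q$ coordinates only.

On $U'$ we have $|i_n(u)-Nu|\le\kappa+2K\delta\le\kappa+1$. Hence $i_{n'}(u)\le i_n(u)+\kappa'\le N-q$ for all $n,n'\in W$. It follows that

$$Q'_{n'}(v)\le Q'_n(v^\circ)\qquad(n,n'\in W).\tag{22}$$

Partition $\mathcal C_0$ into classes according to the integer parts of $Nv_i$ for $i\le3q$, and of $v_i-\log N$ for $i>N-3q$. There are at most $(2L^2+1)^{6q}$ classes.

Fix a nonempty class, and let $\bar Q_n$ be the supremum of $Q_n''$ over it. The translation in the definition of $v^\circ$ ensures that $\bar Q_n\le Q''_n(v^\circ)$ for every $v$ in the class. Choose $n\in W$ to minimize $a_n-d_n-\bar Q_n$. If $v$ belongs to the class and to some $\mathcal A_{n'}$, then by (22)
$$
\begin{aligned}
Y(v^\circ)+Q'_n(v^\circ)&\ge Y(v)+Q'_{n'}(v)>a_{n'}-d_{n'}-\bar Q_{n'}\\
&\ge a_n-d_n-\bar Q_n\ge a_n-d_n-Q''_n(v^\circ).
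\end{aligned}
$$
Thus $v^\circ\in\mathcal A_n$, where $n$ depends only on the class. Applying Lemma 4 to each class gives

$$P\Big(V\in\bigcup_{n\in W}\mathcal A_n\Big)\le L^{Cq}\max_{n\in W}P(V\in\mathcal A_n)+\epsilon_N.\tag{23}$$

Since $L^{Cq}\epsilon_N$ is negligible, (20), (21) and (23) prove (19). ∎

## 5. The law of the iterated logarithm

The lower half of the law uses only the symmetry of $T_n$.

LEMMA 5. *Let $2^j\le n_j<2^{j+1}$, and let $D_j$ be an event determined symmetrically by $X_1,\dots,X_{n_j}$. If $\sum P(D_j)=\infty$, then $P(D_j\text{ i.o.})=1$.*

PROOF. If $f$ is a square integrable symmetric function of $X_1,\dots,X_n$ and $n'\le n$, then
$$\operatorname{Var}E(f\mid X_1,\dots,X_{n'})\le(n'/n)\operatorname{Var}f$$
by Hoeffding [5, Theorem 5.1]. Hence
$$\operatorname{Cov}(1_{D_i},1_{D_j})\le2^{(1-|i-j|)/2}\big(P(D_i)P(D_j)\big)^{1/2}.$$
So the variance of $\sum_{j\le J}1_{D_j}$ is at most a constant times its mean. By Chebyshev's inequality this sum tends to infinity in probability. Being monotone in $J$, it does so almost surely. ∎

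THEOREM 3. *Let Assumptions 1 and 2 hold. Let $a_n$ be any real sequence, and put*
$$\alpha_j=\max_{2^j\le n<2^{j+1}}P(T_n>a_n).$$

(a) *If $\sum\alpha_j=\infty$, then $P(T_n>a_n\text{ i.o.})=1$.*

(b) *If $\sum j^\varepsilon\alpha_j<\infty$ for some $\varepsilon>0$, then $P(T_n>a_n\text{ i.o.})=0$.*

*The same holds with $\ge$, $<$ or $\le$ throughout in place of $>$.*

PROOF. For (a), apply Lemma 5 with $n_j$ attaining the maximum. For (b), apply Theorem 2 with $N=2^{j+1}$ and $A=2$. The probability of a crossing with $2^j\le n<2^{j+1}$ is at most $j^{o(1)}\alpha_j+O(j^{-2})$, which is summable. Lower tails are covered by Remark 1. ∎

THEOREM 4. *Let $F$ be any df. Let $T_n$ be given by (1), or more generally by (3) under Assumptions 1 and 2. With $t_n(a)$ as in (2), with probability one*

$$T_n\ge t_n(1)\ \text{ i.o.},\qquad\text{and, for every }a>1,\quad T_n\le t_n(a)\ \text{ for all large }n.\tag{24}$$

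*If $G_n$ is continuous for all large $n$, then with probability one the sequence*
$$\{\Phi^{-1}(G_n(T_n))/b_n\}$$
*is eventually bounded and has limit set $[-1,1]$.*

PROOF. By the definition of a quantile,
$$P(T_n>t_n(a))\le(\log n)^{-a}\le P(T_n\ge t_n(a)).$$
So (24) follows from Theorem 3, applied for $a=1$ and for rational $a>1$.

In the continuous case $\zeta_n=\Phi^{-1}(G_n(T_n))$ is standard normal. For $x>1$, the events $\zeta_n>xb_n$ and $\zeta_n<-xb_n$ are an upper and a lower tail event of $T_n$. Each has probability at most $(\log n)^{-x^2}$, so by Theorem 3 each occurs only finitely often.

For any open interval $I\subset(-1,1)$, we have $P(\zeta_n/b_n\in I)\ge1/\log n$ for large $n$. By Lemma 5 this event occurs infinitely often. Letting $I$ range over the intervals with rational endpoints completes the proof. ∎

The upper half of the law is uniform in the statistic and the parent. Let $p_n=1-G_n(T_n-)$ be the exact one-sided $p$-value of $T_n$.

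COROLLARY. *For $\varepsilon,\gamma>0$ there is $c=c(\kappa,\varepsilon,\gamma)>0$ such that, for every $F$ and every statistic satisfying Assumptions 1 and 2,*
$$P\big(p_n\le c(\log n)^{-1-\varepsilon}\text{ for some }n\ge3\big)\le\gamma.$$

PROOF. The event $p_n\le x$ says that $T_n$ lies in an upper half-line, and it has probability at most $x$. By Theorem 2 there is $n_1=n_1(\kappa,\varepsilon,\gamma)$ such that the indices $n>n_1$ contribute at most $\gamma/2$ whenever $c\le1$. The remaining indices contribute at most $cn_1$. ∎

REMARK 2. The factor $j^\varepsilon$ in Theorem 3 cannot simply be deleted. For the mean of a standard normal sample, take $na_n^2=2\log\log n+2\log\log\log n$. Then $\sum\alpha_j<\infty$, but Kolmogorov's integral test shows that $T_n>a_n$ infinitely often. Because of this factor, the Hartman–Wintner theorem under exactly two moments is not a formal consequence of Theorem 3, although (24) holds for the mean of every distribution.

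## 6. Examples

The first three examples convert the law into the customary normed form. The last two concern the hypotheses.

EXAMPLE 1 (Moderate deviations suffice). Let Assumptions 1 and 2 hold, and let $\mu_n$ and $s_n>0$ be any constants. Suppose that
$$P(T_n>\mu_n+xs_n)=(\log n)^{-I(x)+o(1)}$$
for $x$ near $x_0$, where $I$ is strictly increasing and $I(x_0)=1$. Theorem 3 gives
$$\limsup_{n\to\infty}\,(T_n-\mu_n)/s_n=x_0\quad\text{a.s.}$$

In particular, suppose that the df of $(T_n-\mu_n)/\sigma_n$ is uniformly within $O((\log n)^{-1-\varepsilon})$ of $\Phi$. Then $\limsup\pm(T_n-\mu_n)/(\sigma_nb_n)=1$ a.s. This extends Petrov's theorem [14] from sums to (3), with no regularity required of $\mu_n$ or $\sigma_n$.

EXAMPLE 2 (Log-concave parents). Let $F$ have a log-concave density, such as the normal, logistic, exponential or uniform. Let $T_n$ be given by (1) with $g(x)=x$ and any $\Psi\ne0$, and let $\mu_n$ be its median. Then
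$$\limsup_{n\to\infty}\frac{T_n-\mu_n}{t_n(1)-\mu_n}=1\quad\text{a.s.}$$

PROOF. The order statistics have a log-concave joint density. Linear images of log-concave laws are log-concave (Prékopa [15]). So for large $n$ the function
$$y(x)=-\log P\big(T_n>\mu_n+x(t_n(1)-\mu_n)\big)$$
is convex, with $y(0)=\log2$ and $y(1)=\log\log n$. Hence $y(x)\ge x\log\log n-(x-1)\log2$ for $x>1$. Now use Theorem 3(b) and (24). ∎

EXAMPLE 3 (All scales contribute). For a uniform sample let
$$T_n=\int_{1/n}^{1-1/n}1\{X_{n,[nu]+1}>u\}\,\frac{du}{u(1-u)}.$$
This is the time, on the log-odds scale, for which the quantile process is positive. The kind of discontinuity that excludes Example 3(a) of [17] from the theorem there occurs here at every $u$. With probability one,
$$\limsup_{n\to\infty}\ \pm\frac{T_n-\log n}{(\log n\,\log\log n)^{1/2}}=2(\log2)^{1/2}.$$

PROOF. The range $nu(1-u)<(\log n)^{12}$ contributes $O(\log\log n)$. By Csörgő and Révész [2], for each $n$ the uniform quantile process can be coupled to a Brownian bridge with error $O(n^{-1/2}\log n)$, outside probability $O(1/n)$. On the remaining range the standardized process is then within $O((\log n)^{-5})$ of a stationary Ornstein–Uhlenbeck process, with covariance $e^{-|t|/2}$ in log-odds time. The expected time that the latter spends this close to $0$ is $O((\log n)^{-4})$.

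So, outside probability $O((\log n)^{-4})$, the variable $T_n-\log n$ differs by $O(\log\log n)$ from the centered occupation time of $(0,\infty)$ over an interval of length $\sim2\log n$. The variance of this occupation time per unit length tends to
$$\frac1{2\pi}\int_{-\infty}^\infty\arcsin\big(e^{-|t|/2}\big)\,dt=\log2.$$
Bounded additive functionals of a stationary reversible Markov process with a spectral gap obey the Gaussian moderate deviation principle (Wu [19]). Hence Example 1 applies to both tails, with $s_n=b_n(2\log2\cdot\log n)^{1/2}$ and $I(x)=x^2$ for $0<x<2$. ∎

EXAMPLE 4 (Signed weights). Let the $X_i$ be Bernoulli$(\frac12)$ and $g(x)=x$. Let all the weights be generated by the signed measure with density $-1$ on $(0,\frac12)$ and $+1$ on $[\frac12,1)$. Then $T_n=\frac12-|\bar X_n-\frac12|$, the mean deviation about the median.

The event $T_n=\frac12$ has probability $O(n^{-1/2})$, so $t_n(a)<\frac12$ for every $a$ and all large $n$. Yet this event occurs infinitely often, by the recurrence of simple random walk. Thus (24) fails for every $a>1$.

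EXAMPLE 5 (Inconsistent weights). For a uniform sample there are ranks $i_n$ such that $T_n=X_{n,i_n}$ violates (24) for every $1<a<2$.

PROOF. For large $j$ and $1\le l\le j/2$, put $n=2^j+l$ and $a_n=2^{-l}$. Let $D_{jl}$ be the event that fewer than $i_n-j$ of the first $2^j$ observations lie in $[0,a_n]$. The atoms of this binomial count are $O(2^{-j/4})$. So $i_n$ can be chosen with $j^{-2}\le P(D_{jl})\le2j^{-2}$, and then $P(T_n>a_n)\le3j^{-2}$. Thus $a_n\ge t_n(a)$ for $a<2$ and large $j$. Moreover $D_{jl}$ implies $T_n>a_n$. For all other $n$ choose $i_n$ arbitrarily.

By (11), the correlation of $D_{jl}$ and $D_{jl'}$ is at most $2^{-|l-l'|/2}$. The second moment inequality therefore gives $P(\bigcup_lD_{jl})\ge c/j$. By Lemma 5 these unions occur infinitely often. ∎
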